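\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}

\title{Global Certification Beyond the Trust-Region Subproblem:\\
The Matrix-Vector Complexity of Permutation-Invariant Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many Hessian-vector products are needed to minimize an indefinite quadratic globally over the unit sphere of $\R^n$, under an arbitrary permutation-invariant Lipschitz penalty or closed constraint. The answer is a single quantity, the resolution of the model. For a penalty, it is the least $s$ such that the penalty is nearly determined by the coordinates of its argument and their normalized sum, each known to within $s^{-1/2}$. For a constraint, the distance to the feasible set plays the role of the penalty. Repeated Lanczos runs and one persistent block Krylov subspace give a feasible point and a global optimality certificate from about $s$ products. Conversely, for each individual model, every adaptive randomized algorithm needs about $s$ products even to estimate the optimal value. The bounds match up to factors polynomial in $\varepsilon^{-1}\log n$, in the count and in the accuracy $\varepsilon$. In particular, we identify exactly which of these models share with the trust-region subproblem the property of being certifiable at a cost polynomial in $\varepsilon^{-1}\log n$. Only products with the Hessian are counted.
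\end{abstract}

\noindent\textbf{Key words.} trust-region subproblem, global optimality certificate, block Krylov method, matrix-vector complexity, difference-of-convex optimization

\smallskip
\noindent\textbf{MSC codes.} 90C26, 90C20, 90C60, 65F15, 68Q17

\section{Introduction}
\label{sec:intro}

The trust-region subproblem (TRS) is nonconvex, yet global optimality can be certified from very little information about its Hessian. At fixed accuracy, $O(\log n)$ matrix-vector products suffice. Pham Dinh and Le Thi \cite{PL98} used a Lanczos test to globalize the difference-of-convex algorithm (DCA) for the TRS. Nguyen \cite{Ng26} recently coupled DCA to a persistent randomized Krylov subspace, which supplies certificates of increasing accuracy. That paper leaves open the extension to other models with suitable spectral certificates.

This paper asks which models have such certificates, and what certification costs for the others. We add to the quadratic a known penalty or constraint $f$ that treats all coordinates alike. This class contains separable penalties, symmetric norms and their differences, and sparsity, sign and box constraints. We determine the cost for every member of the class.

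Let $Q_f(\varepsilon)$ be the number of products needed to estimate the optimal value to within $\varepsilon$ when the data have norm at most $1/\varepsilon$. Let $s_f(\varepsilon)$ be the resolution of $f$, a modulus of continuity given in Definition~\ref{def:res}. Our main result, Theorem~\ref{thm:main}, states that for an absolute constant $C_0$,
\begin{equation}
 Q_f(\varepsilon)\le\frac{s_f(\eta)}{\eta},
 \qquad
 s_f(\varepsilon)\le\frac{1+Q_f(\eta)}{\eta},
 \qquad
 \eta=\Bigl(\frac{\varepsilon}{\log n}\Bigr)^{C_0}.
 \label{eq:intro}
\end{equation}

\paragraph{Contributions.}
First, we extend spectral certification to all continuous penalties, symmetric or not. Suppose that the penalty varies little over distances at most one in a seminorm $\sigma$. Then about $\E\,\sigma(g)^2$ products, with $g$ standard Gaussian, give a certified global solution. The spectral data depend on the penalty only through this number, so they can be retained when the penalty changes.

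Second, we prove a converse for each invariant model separately. A method that uses few products cannot detect a mildly non-Gaussian vector hidden in a random subspace. If the method is correct, replacing such a vector by a Gaussian one therefore cannot appreciably increase $f$. We show that these one-sided inequalities can be reversed and chained. They force $f$ to depend on the small coordinates of its argument essentially only through their sum and their sum of squares.

Finally, we evaluate the resolution for several families. For example, the penalties $\pm\|x\|_p$, scaled to be $1$-Lipschitz, have polylogarithmic cost for $p>2$ and nearly linear cost for $1\le p<2$. A penalty $n^{-1}\sum_i\phi(\sqrt n\,x_i)$ has nearly linear cost unless $\phi$ is a polynomial of degree at most two, in which case the problem is a TRS on the sphere.

\subsection{Relation to prior work}

Algorithms with logarithmically many products are known for the TRS \cite{CD18,HK16,HKK17}, and linear-time algorithms are known for one general quadratic constraint \cite{JL20}. These results rest on exact convex reformulations, which the models considered here need not have. Our algorithm borrows two ideas from the TRS literature: convexification by a spectral shift \cite{HKK17}, and the hard-case step along a lowest eigenvector \cite{MS83}. We shift past many eigenvalues, so that the final step can be chosen in a direction that the penalty does not notice. The Lanczos certificate and the retention of spectral data follow \cite{Ng26}.

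Lower bounds for adaptive matrix-vector algorithms are known for eigenvalue problems, linear systems and sampling \cite{BHSW20,CDLLN23,DEM26,SER18}. They concern specific problems and use rotation-invariant instances. Here the relevant property of the matrix is the shape of an approximate eigenvector in a fixed basis. We use Gaussian conditioning of the kind found in \cite{BHSW20}.

Hiding a structured vector in an extreme eigenspace to obstruct certification is due to Bandeira, Kunisky and Wein \cite{BKW20}. They obtain running-time lower bounds for constrained principal component analysis, conditional on the low-degree conjecture; see \cite{HS17} for the low-degree method and \cite{MW21} for planted vectors in subspaces. Our low-degree estimate is a calculation of that kind. We also control the high degrees, which makes the bound on products unconditional.

Two classifications in other settings are related in spirit. Bhattiprolu, Lee and Naor \cite{BLN21} study constant-factor polynomial-time maximization of quadratic forms over convex bodies, including symmetric ones. B{\l}asiok et al.\ \cite{BBCKY17} characterize the streaming space complexity of symmetric norms, and we use their device of grouping coordinates into geometric levels. We know of no earlier characterization of the form \eqref{eq:intro}.

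\section{Problem Setup and Complexity Measures}
\label{sec:setup}

Let $n\ge3$, let $\|\cdot\|$ denote the Euclidean and spectral norms, and let $\Sph$ be the unit sphere of $\R^n$. We consider
\begin{equation}
 v^\star:=\min_{x\in\Sph}\;q(x)+f(x),
 \qquad
 q(x):=\tfrac12x^\top Ax+b^\top x,
 \label{eq:problem}
\end{equation}
where $A=A^\top$ and $\|A\|,\|b\|\le M$. The TRS is the case $f=0$, after one slack coordinate is added.

A \emph{model} $f$ is either a \emph{penalty}, that is, a $1$-Lipschitz function on $\Sph$, or a \emph{constraint}, that is, the function equal to $0$ on a nonempty closed set $K\subset\Sph$ and to $+\infty$ elsewhere. It is \emph{invariant} if it is unchanged by permutations of the coordinates. Put
\[
 F(x):=\min_{y\in\Sph}\;f(y)+\|x-y\|\qquad(x\in\R^n).
\]
This function is $1$-Lipschitz and inherits invariance. For a penalty, $F=f$ on $\Sph$. For a constraint, $F=\dist(\cdot,K)$.

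Throughout, $g$ is a standard Gaussian vector, $\gamma$ is the standard normal law, and $P_U$ is the orthogonal projector onto a subspace $U$. The letter $C$ denotes absolute constants that may change from line to line.

\subsection{Product complexity and resolution}

An algorithm knows $f$, $b$ and $M$, and accesses $A$ through adaptively chosen products $x\mapsto Ax$. It may be randomized. Arithmetic is exact, and all other measurable computations are free.

\begin{definition}[Product complexity]
$Q_f(\varepsilon)$ is the least $k$ for which some algorithm making at most $k$ products estimates $v^\star$ to within $\varepsilon$, with probability at least $2/3$, whenever $\|A\|,\|b\|\le1/\varepsilon$.
\end{definition}

An $\varepsilon$-tight lower bound is such an estimate, and an $\varepsilon$-optimal point gives one after a further product. Lower bounds on $Q_f$ therefore apply to both tasks.

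\begin{definition}[Resolution]
\label{def:res}
Let $\sigma_0(x):=\max\{\|x\|_\infty,\;|\one^\top x|/\sqrt n\}$. The resolution $s_f(\varepsilon)$ is the least positive integer $s$ such that
\[
 x,y\in\Sph,\quad\sigma_0(x-y)\le s^{-1/2}
 \quad\Longrightarrow\quad|F(x)-F(y)|\le\varepsilon.
\]
\end{definition}

Both quantities are nonincreasing in $\varepsilon$. Also $Q_f(\varepsilon)\le n$ and $s_f(\varepsilon)\le\lceil n/\varepsilon^2\rceil$.

\subsection{Standard estimates}

We use the following facts.
\begin{enumerate}
\item[(F1)] Let a symmetric matrix have order at most $n$ and norm at most one, and let $\delta,p\in(0,1/2)$. With probability at least $1-p$, random-start Lanczos with $C\delta^{-1/2}\log(n/p)$ products finds a unit vector whose Rayleigh quotient is within $\delta$ of the least eigenvalue \cite{KW92}.

\item[(F2)] Let $G\in\R^{n\times m}$ be standard Gaussian, let $X\subset\R^n$ be bounded, and let $u\ge1$. With probability at least $1-e^{-u^2}$ \cite[Theorem~1.4]{LMPV17},
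\[
 \sup_{x\in X}\bigl|\|G^\top x\|-\sqrt m\,\|x\|\bigr|
 \le C\Bigl(\E\sup_{x\in X}g^\top x+u\sup_{x\in X}\|x\|\Bigr).
\]

\item[(F3)] A $1$-Lipschitz function of $g$ exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. For a standard Gaussian $N\times D$ matrix with $N\ge D$, the largest singular value is at most $\sqrt N+\sqrt D+u$ and the smallest is at least $\sqrt N-\sqrt D-u$, each with probability at least $1-e^{-u^2/2}$ \cite{DS01}.

\item[(F4)] If $\sigma$ is a seminorm and $\|T\|\le1$, then $\E\sigma(Tg)^2\le\E\sigma(g)^2$. This is Jensen's inequality, since $g$ is distributed as $Tg$ plus an independent centered vector. Taking $T$ to be a rank-one projector gives $\sigma(x)^2\le\|x\|^2\,\E\sigma(g)^2$.
\end{enumerate}

\section{Persistent Block Certification and the Algorithm}
\label{sec:upper}

This section uses no symmetry. Let $h:\Sph\to\R$ be continuous, let $0<\varepsilon\le M$ and $0<p<1/2$, and let $\sigma$ be a seminorm such that
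\begin{equation}
 x,y\in\Sph,\quad\sigma(x-y)\le1
 \quad\Longrightarrow\quad|h(x)-h(y)|\le\varepsilon.
 \label{eq:modulus}
\end{equation}
We minimize $q+h$ over $\Sph$. After dividing the objective and $\varepsilon$ by $M$, we may take $M=1$. Set
\[
 w:=1+\E\sigma(g)^2,\qquad\delta:=\varepsilon/5,\qquad r:=\lceil4w\rceil+2.
\]
If $n\le2r$, we read $A$ with $n$ products and solve the problem exactly. We therefore assume $n>2r$.

\subsection{A spectral difference-of-convex splitting}

\begin{lemma}[Splitting]
\label{lem:split}
With $Cr\delta^{-1/2}\log(n/p)$ products one can compute a number $\theta$, an $r$-dimensional subspace $V$, and a symmetric matrix $R$ of rank at most $3r$ and norm at most $6$ with the following property. With probability at least $1-p/2$, the matrix $H:=A-\theta I-R$ satisfies
\[
 \delta I\preceq H\preceq3I,
 \qquad\text{and}\qquad
 v^\top Av\le\theta+3\delta\quad(v\in V\cap\Sph).
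\]
\end{lemma}

\begin{proof}
Let $U_0=\{0\}$. For $i=1,\dots,r$, let $\lambda_i$ be the least eigenvalue of the compression of $A$ to $U_{i-1}^\perp$. Apply (F1), with failure probability $p/(2r)$, to find a unit vector $v_i\in U_{i-1}^\perp$ with $\theta_i:=v_i^\top Av_i\le\lambda_i+\delta$. Set $U_i:=U_{i-1}+\spn\{v_i,Av_i\}$.

Put $\theta:=\theta_r-2\delta$ and $V:=\spn\{v_1,\dots,v_r\}$. The $\lambda_i$ are nondecreasing, so $\theta_i\le\lambda_r+\delta\le\theta+3\delta$. The $v_i$ are orthonormal and $v_i^\top Av_j=0$ for $i\ne j$. This proves the bound on $V$.

With $P:=P_{U_r}$, define
\[
 H:=(I-P)(A-\theta I)(I-P)+\delta P,\qquad R:=A-\theta I-H.
\]
Since $\lambda_r\ge\theta+\delta$ and $\|A-\theta I\|\le3$, the bounds on $H$ and $\|R\|$ follow. The matrix $R$ is determined by $AP$, which costs at most $2r$ products. Its range lies in the span of the vectors $v_i,Av_i,A^2v_i$.
\end{proof}

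We work on the event of Lemma~\ref{lem:split}. One product with $H$ costs one product with $A$. Define the known function
\[
 q_0(y):=\tfrac12\theta+\tfrac12y^\top Ry+b^\top y,
\]
so that
\begin{equation}
 q(y)=\tfrac12y^\top Hy+q_0(y)-\tfrac12\theta(1-\|y\|^2).
 \label{eq:split}
\end{equation}
Let $\Pi$ be the projector onto $\operatorname{range}(R)+\spn\{b\}$. On the unit ball,
\begin{equation}
 |q_0(x)-q_0(y)|\le7\|\Pi(x-y)\|.
 \label{eq:q0}
\end{equation}

\begin{lemma}[Completion to the sphere]
\label{lem:complete}
Given $y$ with $\|y\|\le1$, one product suffices to find $x\in\Sph$ with
\[
 \sigma(x-y)\le\tfrac12,
 \qquad
 q(x)\le\tfrac12y^\top Hy+q_0(y)+\tfrac32\delta.
\]
\end{lemma}

\begin{proof}
The subspace $V':=V\cap\{y,Ay+b\}^\perp$ has dimension at least $4w$. By (F4), $\E\sigma(P_{V'}g)^2\le w\le\frac14\E\|P_{V'}g\|^2$. Hence $V'$ contains a unit vector $v$ with $\sigma(v)\le1/2$. The point $x:=y+(1-\|y\|^2)^{1/2}v$ lies on $\Sph$ and satisfies
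\[
 q(x)=q(y)+\tfrac12(1-\|y\|^2)\,v^\top Av.
\]
Now use \eqref{eq:split} and $v^\top Av\le\theta+3\delta$.
\end{proof}

\subsection{Learning the sublevel sets from one Krylov subspace}

What remains unknown is the family of convex sets
\[
 \mathcal D_t:=\{y:\|y\|\le1,\ y^\top Hy\le t\},\qquad\delta\le t\le3.
\]
We only need to know them in the norm
\[
 \sigma_1(y):=\max\{\sigma(y),\;\|\Pi y\|/\delta,\;\|y\|/\sqrt n\}.
\]
This norm satisfies $\E\sigma_1(g)^2\le w_1:=w+(3r+1)/\delta^2\le Cw/\delta^2$. Let $\sigma_1^*$ be its dual norm. Set
\[
 d:=\Bigl\lceil\frac3\delta\log\frac{48\sqrt{w_1}}\delta\Bigr\rceil,
 \qquad
 m:=\Bigl\lceil\frac{Cw_1}\delta\log\frac dp\Bigr\rceil
\]
with $C$ sufficiently large, and draw an independent standard Gaussian $G\in\R^{n\times m}$.

\begin{lemma}[Outer approximation]
\label{lem:sketch}
From $G,HG,\dots,H^dG$ one can construct sets $\widehat{\mathcal D}_t$ such that, with probability at least $1-p/2$,
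\begin{equation}
 \mathcal D_t\subset\widehat{\mathcal D}_t\subset\mathcal D_t+\{y:\sigma_1(y)\le\tfrac14\}
 \qquad\text{for all }t\in[\delta,3].
 \label{eq:sandwich}
\end{equation}
\end{lemma}

\begin{proof}
The origin is strictly feasible in $\mathcal D_t$. By Lagrangian duality, the support function of $\mathcal D_t$ is
\[
 \varphi_t(u)=\min_{0\le\kappa\le1}\|B_{\kappa,t}u\|,
 \qquad
 B_{\kappa,t}:=\bigl((1-\kappa)I+\kappa H/t\bigr)^{-1/2}.
\]
Let $T:=I-H/3$, so that $\|T\|\le\varrho:=1-\delta/3$. We have $(1-\kappa)I+\kappa H/t=\alpha(I-\beta T)$, where $\alpha=1-\kappa+3\kappa/t\ge1$ and $0\le\beta\le1$. The binomial series gives
\[
 B_{\kappa,t}=\sum_{j\ge0}c_j(\kappa,t)T^j,
 \qquad0\le c_j\le1,
 \qquad\sum_jc_j\varrho^j\le\sqrt{3/\delta}.
\]
Let $\widetilde B_{\kappa,t}$ be the truncation at degree $d$. The choice of $d$ gives $\|B_{\kappa,t}-\widetilde B_{\kappa,t}\|\le1/(16\sqrt{w_1})$. The function
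\[
 \widehat\varphi_t(u):=\min_{0\le\kappa\le1}m^{-1/2}\|G^\top\widetilde B_{\kappa,t}u\|
\]
is determined by the Krylov data.

Let $Y$ be the unit ball of $\sigma_1^*$. By (F4), its Euclidean radius is at most $\sqrt{w_1}$. For $u\in Y$, every vector $\widetilde B_{\kappa,t}u$ belongs to
\[
 X:=\sqrt{3/\delta}\;\operatorname{conv}\bigcup_{j=0}^d(T/\varrho)^jY.
\]
Each function $g\mapsto\sigma_1((T/\varrho)^jg)$ has mean and Lipschitz constant at most $\sqrt{w_1}$, again by (F4). Hence (F3) gives $\E\sup_{x\in X}g^\top x\le C(w_1\delta^{-1}\log d)^{1/2}$, and $X$ has radius at most $(3w_1/\delta)^{1/2}$. By (F2), with probability at least $1-p/2$,
\[
 \bigl|m^{-1/2}\|G^\top x\|-\|x\|\bigr|\le\tfrac1{16}\qquad(x\in X).
\]
Adding the truncation error yields $|\widehat\varphi_t(u)-\varphi_t(u)|\le\sigma_1^*(u)/8$ for all $t$ and $u$. Define
\[
 \widehat{\mathcal D}_t:=\{y:u^\top y\le\widehat\varphi_t(u)+\sigma_1^*(u)/8\ \text{ for all }u\}.
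\]
Comparison of support functions proves \eqref{eq:sandwich}.
\end{proof}

\subsection{The certified method}

\begin{algorithm}[Block spectral certification]
\label{alg:main}
\leavevmode
\begin{enumerate}
\item Compute $\theta$, $V$ and $R$ as in Lemma~\ref{lem:split}.
\item Compute the block Krylov sequence $G,HG,\dots,H^dG$.
\item Without further products, find a minimizer $(\hat t,\hat x)$ of
\[
 \ell:=\min\bigl\{\tfrac12t+q_0(x)+h(x):\ \delta\le t\le3,\ x\in\Sph\cap\widehat{\mathcal D}_t\bigr\}.
\]
\item Take $\lceil Cw_1/\delta\rceil$ projected subgradient steps over the unit ball on
\[
 \Gamma(y):=\sigma_1(y-\hat x)+\sqrt{w_1}\,\bigl(\lambda(y)-1\bigr),
 \qquad
 \lambda(y):=\max\bigl\{1,(y^\top Hy/\hat t\,)^{1/2}\bigr\}.
\]
Let $\tilde y$ be the best iterate, and set $y:=\tilde y/\lambda(\tilde y)$.
\item Complete $y$ to $x\in\Sph$ by Lemma~\ref{lem:complete}, and return $(x,\ell)$.
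\end{enumerate}
\end{algorithm}

\begin{theorem}[Certified global solution]
\label{thm:upper}
Algorithm~\ref{alg:main} uses at most
\[
 Cw\,(M/\varepsilon)^4\log^2\frac{nM}{\varepsilon p}
\]
products. With probability at least $1-p$, simultaneously for all continuous $h$ satisfying \eqref{eq:modulus},
\[
 \ell\le\min_\Sph(q+h)\le q(x)+h(x)\le\ell+2\varepsilon.
\]
\end{theorem}

\begin{proof}
Assume the events of Lemmas~\ref{lem:split} and~\ref{lem:sketch}, which do not involve $h$. The feasible set in step~3 is compact, because $\widehat\varphi_t(u)$ is continuous in $t$. For every $z\in\Sph$ the pair $(z^\top Hz,z)$ is feasible, and by \eqref{eq:split} its value is $q(z)+h(z)$. Thus $\ell$ is a valid lower bound.

By \eqref{eq:sandwich}, the minimum of $\Gamma$ on the unit ball is at most $1/4$. The function $\Gamma$ is convex and $C(w_1/\delta)^{1/2}$-Lipschitz, and its value and a subgradient cost one product. The standard subgradient bound therefore gives $\Gamma(\tilde y)\le1/2$. By (F4), $\sigma_1(y-\tilde y)\le\sqrt{w_1}(\lambda(\tilde y)-1)$. Hence
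\[
 y\in\mathcal D_{\hat t},\qquad\sigma_1(y-\hat x)\le\tfrac12.
\]
Lemma~\ref{lem:complete} now gives $\sigma(x-\hat x)\le1$, so $h(x)\le h(\hat x)+\varepsilon$. Together with \eqref{eq:q0}, it also gives
\[
 q(x)\le\tfrac12\hat t+q_0(\hat x)+\tfrac72\delta+\tfrac32\delta.
\]
Since $5\delta=\varepsilon$, we obtain $q(x)+h(x)\le\ell+2\varepsilon$. Step~2 takes $md$ products. As $w\le n$, this count and those of the other steps are within the stated bound.
\end{proof}

\section{Hidden Directions and Gaussian Replacement}
\label{sec:hidden}

We turn to the converse. Call a probability law on $\R$ \emph{mild} if it is symmetric, has variance one, and has a density with respect to $\gamma$ taking values in $[1/2,3/2]$. From now on, $\vartheta>0$ is smaller than a suitable absolute constant.

\subsection{A direction that few products cannot detect}

\begin{theorem}[Hidden direction]
\label{thm:hidden}
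Let $N\ge\vartheta^{-26}(k+1)$, $D:=\lceil\vartheta N\rceil$ and $t:=1-\vartheta$, and let $\nu$ be mild. Under the \emph{null} law, $G\in\R^{N\times D}$ is standard Gaussian. Under the \emph{planted} law, its first column is replaced by $t\xi+\sqrt{1-t^2}\,g$, where $\xi\sim\nu^{\otimes N}$, $g$, and the other columns are independent. For every randomized test making at most $k$ products with $GG^\top$, the two acceptance probabilities differ by at most $1/100$.
\end{theorem}

\begin{proof}[Proof outline]
The full proof is in Appendix~\ref{app:hidden}. Expand the density of the planted column in Hermite polynomials. The terms of degree between $1$ and $\vartheta^{24}N$ are negligible even if all of $GG^\top$ is known, because that matrix does not reveal which combination of the columns is planted. The higher terms are negligible for a different reason. After $k$ products, the conditional law of the column under the null is nearly standard Gaussian outside $2k$ directions. Its pairing with the higher terms then decays geometrically in the degree.
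\end{proof}

\subsection{An inequality forced by a cheap algorithm}

Let $f$ be an invariant model. For $I\subset\{1,\dots,n\}$ with $|I|=N$, a vector $x^\circ\in\R^n$ that is constant on $I$, and $a\ge0$, write
\begin{equation}
 \bar F(\nu):=\E\,F\bigl(x^\circ+a\xi/\sqrt N\bigr).
 \label{eq:Fbar}
\end{equation}
Here $\xi$ vanishes outside $I$ and has independent entries of law $\nu$ on $I$. If two laws can be coupled at $L^2$ distance $\epsilon$, their values of $\bar F$ differ by at most $a\epsilon$. In the next proof, $\mathrm{Id}$ denotes the identity matrix.

\begin{lemma}[Gaussian replacement]
\label{lem:replace}
If $N\ge\vartheta^{-26}(Q_f(\vartheta)+1)$ and $\nu$ is mild, then
\[
 \bar F(\gamma)\le\bar F(\nu)+C\vartheta^{1/32}+2\bigl|\|x^\circ\|^2+a^2-1\bigr|.
\]
\end{lemma}

\begin{proof}
Rescaling $(x^\circ,a)$ accounts for the last term, so assume $\|x^\circ\|^2+a^2=1$. Take $G$ as in Theorem~\ref{thm:hidden}, with rows indexed by $I$, and regard its columns as vectors in $\R^n$. Let $z$ be the planted column divided by $\sqrt N$. Let $P$ be the projector onto the vectors supported on $I$ with sum zero.

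\emph{A deterministic profile.}
The entries of $\sqrt N z$ have a mild law. Let $z^\uparrow$ be $z$ sorted within $I$, and let $z'$ be an independent copy of $z$. The mean absolute entry of $\sqrt N(z^\uparrow-z'^\uparrow)$ equals the $L^1$ distance between two empirical distribution functions. By the binomial variance formula and the Gaussian tails, its expectation is at most $CN^{-1/2}$. Interpolation with the bounded fourth moment gives $\E\|z^\uparrow-z'^\uparrow\|\le CN^{-1/6}$.

Consequently $\E z^\uparrow$ has norm $1+O(N^{-1/6})$, and its sum is zero. Its normalization $z_0$ satisfies
\[
 Pz_0=z_0,\qquad\|z_0\|=1,\qquad\E\|z^\uparrow-z_0\|\le C\vartheta^4.
\]
The point $x_0:=x^\circ+az_0$ lies on $\Sph$. By invariance and coupling,
\begin{equation}
 |F(x_0)-\bar F(\nu)|\le C\sqrt\vartheta.
 \label{eq:profile}
\end{equation}
For a penalty, put $y_0:=x_0$. For a constraint, let $y_0$ be a point of $K$ nearest to $x_0$. Set $u:=y_0^\top z_0$.

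\emph{The instance.}
Let $\Sigma:=GG^\top/N$ and $\mu:=\vartheta^{-1/4}$, and consider
\[
 q_G(y):=\mu^2\|(\mathrm{Id}-P)(y-y_0)\|^2+\mu\,(Py)^\top(\mathrm{Id}-\Sigma)Py.
\]
Up to a known constant, this is a quadratic of the form \eqref{eq:problem}, with a linear term that does not depend on $G$. A product with its Hessian costs one product with $GG^\top$. Its data have norm at most $1/\vartheta$ whenever $\|G\|\le5\sqrt N$.

Under the planted law, with probability at least $0.9$, we have $\|G\|\le5\sqrt N$ and $\|z-\pi z_0\|\le\vartheta$ for some permutation $\pi$ of $I$. Evaluating at $\pi y_0$ and using $\Sigma\succeq zz^\top$ then gives
\[
 \min_\Sph(q_G+f)\le v_0:=f(y_0)+\mu\bigl(\|Py_0\|^2-u^2+2\vartheta\bigr).
\]

Under the null law, let $E:=\operatorname{range}(G)$. With probability at least $0.99$,
\begin{equation}
 \|\Sigma-P_E\|\le C\sqrt\vartheta,
 \qquad
 |F(x^\circ+aPe)-\bar F(\gamma)|\le C\vartheta^{1/3}\quad(e\in E\cap\Sph).
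 \label{eq:regular}
\end{equation}
Indeed, by (F3) the singular values of $G/\sqrt N$ lie within $3\sqrt\vartheta$ of one, which gives the first bound. The second is the net argument from Milman's proof of Dvoretzky's theorem \cite{Mi71}. For a fixed unit $c\in\R^D$, the variable $F(x^\circ+aPGc/\sqrt N)$ has mean within $N^{-1/2}$ of $\bar F(\gamma)$. It deviates from its mean by $\vartheta^{1/3}$ with probability at most $2\exp(-N\vartheta^{2/3}/2)$. Take a union bound over a $\vartheta$-net of size at most $(3/\vartheta)^D$. Every $e\in E\cap\Sph$ is within $C\sqrt\vartheta$ of $Gc/\sqrt N$ for some $c$ in the net.

\emph{Transfer to the null law.}
Run an algorithm attaining $Q_f(\vartheta)$, and accept if its estimate is at most $v_0+\vartheta$. This test accepts with probability at least $0.6$ under the planted law. By Theorem~\ref{thm:hidden}, it accepts with probability at least $0.59$ under the null law. If every $G$ satisfying \eqref{eq:regular} had optimal value above $v_0+2\vartheta$, the latter probability would be at most $1/3+0.01$. Hence there are $G$ satisfying \eqref{eq:regular} and $y\in\Sph$ such that
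\begin{equation}
\begin{split}
 f(y)&+\mu^2\|(\mathrm{Id}-P)(y-y_0)\|^2+\mu\bigl(\|Py\|^2-\|P_EPy\|^2\bigr)\\
 &\le f(y_0)+\mu\bigl(\|Py_0\|^2-u^2\bigr)+C\mu\sqrt\vartheta.
\end{split}
\label{eq:transfer}
\end{equation}

In particular $f(y)$ is finite, and $f(y_0)-f(y)\le2$. It follows that $\|(\mathrm{Id}-P)(y-y_0)\|\le C\mu^{-1/2}$. Both points are unit vectors, so $\|Py\|^2\ge\|Py_0\|^2-C\mu^{-1/2}$. A second use of \eqref{eq:transfer} gives $\|P_EPy\|^2\ge u^2-C\mu^{-1/2}$. Thus some $e\in E\cap\Sph$ satisfies $e^\top Py\ge u-C\mu^{-1/4}$.

The point $x:=x^\circ+aPe$ has $\|x\|\le1$ and $x^\top y\ge x_0^\top y_0-C\mu^{-1/4}$. Therefore
\[
 \|x-y\|\le\|x_0-y_0\|+C\mu^{-1/8}.
\]
For a constraint we have $y\in K$, so $F(x)\le F(x_0)+C\vartheta^{1/32}$. For a penalty we have $\|Py_0\|=u=a$, so \eqref{eq:transfer} gives $f(y)\le f(x_0)+C\vartheta^{1/4}$, and the same bound on $F(x)$ follows. Combine it with \eqref{eq:profile} and \eqref{eq:regular}.
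\end{proof}

\section{Rigidity of Cheaply Certified Models}
\label{sec:rigidity}

Let $f$ be invariant. Call a vector \emph{balanced on $I$} if it vanishes outside $I$, equals some number $c\ge0$ on half of $I$, and equals $-c$ on the other half. We call $c$ its height.

\subsection{Reversing the replacement}

Lemma~\ref{lem:replace} only moves toward the Gaussian law. However, it applies to small perturbations of $\gamma$ of either sign. A small reserve of Gaussian coordinates therefore lets us move in both directions.

\begin{lemma}[Change of support]
\label{lem:support}
Let $\vartheta=\zeta^{64}$ and
\begin{equation}
 N_1:=2\zeta^{-1}\vartheta^{-26}\bigl(Q_f(\vartheta)+1\bigr).
 \label{eq:N1}
\end{equation}
Let $I'\subset I$ with $|I'|\ge N_1$, and let $x^\circ$ be constant on $I$. If $u$ and $u'$ are balanced on $I$ and $I'$, respectively, and both have norm $a$, then
\[
 |F(x^\circ+u)-F(x^\circ+u')|\le C\sqrt\zeta\,\log n+2\bigl|\|x^\circ\|^2+a^2-1\bigr|.
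\]
\end{lemma}

\begin{proof}
By rescaling, assume $\|x^\circ\|^2+a^2=1$. By inserting $O(\log n)$ nested supports, it suffices to prove the bound $C\sqrt\zeta$ when $\kappa:=|I'|/|I|\ge1/3$. We use the notation \eqref{eq:Fbar}.

Let $\xi$ take each of the values $\pm\kappa^{-1/2}$ with probability $\kappa/2$, and the value $0$ otherwise. Denote its law by $\nu^{(\kappa)}$. In $N$ samples, the count of each value has standard deviation at most $\sqrt N$. Invariance gives
\[
 |F(x^\circ+u')-\bar F(\nu^{(\kappa)})|\le CN^{-1/4},
\]
and the same holds for $u$ with $\kappa=1$. It remains to prove $|\bar F(\nu^{(\kappa)})-\bar F(\gamma)|\le C\sqrt\zeta$ for all $\kappa\in[1/3,1]$.

Let $\nu^*$ be the law of $\sqrt{1-\zeta}\,\xi+\sqrt\zeta\,g_1$, where $g_1\sim\gamma$ is independent of $\xi$. It is symmetric with variance one. Conditionally on $\xi$, its density with respect to $\gamma$ is at most $\zeta^{-1/2}e^{\xi^2/2}\le5\zeta^{-1/2}$. Define
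\[
 \nu_\lambda:=(1-\lambda)\gamma+\lambda\nu^*,\qquad0\le\lambda\le1-\zeta.
\]
Take $\lambda,\lambda'$ in this interval with $|\lambda-\lambda'|\le\zeta^{3/2}/10$. Then
\[
 \nu':=\gamma+\frac{\lambda'-\lambda}{\zeta}(\nu^*-\gamma)
\]
is mild, whatever the sign of $\lambda'-\lambda$. Moreover, $\nu'':=(\nu_\lambda-\zeta\gamma)/(1-\zeta)$ is a probability law, and
\[
 \nu_\lambda=(1-\zeta)\nu''+\zeta\gamma,
 \qquad
 \nu_{\lambda'}=(1-\zeta)\nu''+\zeta\nu'.
\]

Couple the two samples so that the same set $I_1\subset I$ is drawn from the second component and the entries outside $I_1$ agree. Condition on $I_1$ and on those entries, and absorb the entries into $x^\circ$. By Chebyshev's inequality, $|I_1|\ge\zeta N/2$ except with probability at most $\vartheta$. In that case Lemma~\ref{lem:replace} applies on $I_1$, with amplitude $a(|I_1|/N)^{1/2}$. Its normalization term has expectation $O(N^{-1/2})$, since all the laws are centered, have variance one, and have bounded fourth moments. On the exceptional event the two conditional expectations differ by at most $2$. Therefore
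\[
 \bar F(\nu_\lambda)\le\bar F(\nu_{\lambda'})+C\vartheta^{1/32}=\bar F(\nu_{\lambda'})+C\zeta^2.
\]

The roles of $\lambda$ and $\lambda'$ can be exchanged. Summing over $O(\zeta^{-3/2})$ steps gives $|\bar F(\gamma)-\bar F(\nu_{1-\zeta})|\le C\sqrt\zeta$. Finally, $\nu_{1-\zeta}$ and $\nu^{(\kappa)}$ can be coupled at $L^2$ distance $C\sqrt\zeta$.
\end{proof}

\subsection{A normal form for the small coordinates}

Let $\beta>0$ be smaller than a suitable absolute constant. Define
\begin{equation}
\begin{gathered}
 J:=\lceil\beta^{-1}\log n\rceil+3,\qquad
 L:=\lceil2\log_2(1/\beta)\rceil,\qquad
 \Delta:=\frac{\beta}{JL},\\
 \zeta:=\Bigl(\frac{\Delta}{\log n}\Bigr)^2,\qquad
 \tau:=\frac{\Delta}{\sqrt{N_1+2}},
\end{gathered}
\label{eq:parameters}
\end{equation}
where $N_1$ is given by \eqref{eq:N1}. For a nonempty index set $\Lambda$, let $\Theta$ be the orthogonal projector that replaces the coordinates in $\Lambda$ by their mean and keeps the others.

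\begin{lemma}[Normal form]
\label{lem:normal}
Let $x\in\Sph$ satisfy $|x_i|\le\beta\tau$ for $i\in\Lambda$. There is a vector $u$ of height $\tau$, balanced on a possibly empty subset of $\Lambda$, such that
\[
 |F(x)-F(\Theta x+u)|\le C\beta,
 \qquad
 \bigl|\|\Theta x\|^2+\|u\|^2-1\bigr|\le C\beta.
\]
\end{lemma}

\begin{proof}
\emph{Rounding.}
Round the entries in $\Lambda$ toward zero, to the grid consisting of $0$ and those numbers $\pm\beta\tau(1-\beta)^j$, $j\ge0$, whose modulus is at least $\beta/\sqrt n$. Then normalize. This moves $x$ by at most $6\beta$. We may therefore assume that $x$ takes at most $J$ values on $\Lambda$, all of modulus at most $2\beta\tau$.

\emph{Averaging rounds.}
We maintain a current vector $v+u$, starting from $v=x$ and $u=0$. We also maintain a set of active indices, initially $\Lambda$, on which $u$ vanishes. Perform the following round $L$ times.

If the number of active indices is odd, retire one of them. Sort the active entries of $v$, and pair the $i$th smallest with the $i$th largest. Collect pairs with the same two values into a group. Along the list of pairs the lower value never decreases and the upper value never increases. Hence there are no more groups than distinct active values.

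On a group $I$, the vector $v$ is a constant plus a balanced vector of some norm $a$ and of height at most $2\beta\tau$. Delete this balanced part from $v$. If $a<\Delta$, do nothing more. If $a\ge\Delta$, choose $I'\subset I$ whose size is the largest even integer not exceeding $a^2/\tau^2$; this integer lies between $N_1$ and $|I|$. Add to $u$ a vector of height $\tau$ balanced on $I'$, and retire the indices in $I'$.

\emph{Change in $F$.}
Each group leaves at most one active value. Thus the number of distinct active values never exceeds $J$, and at most $JL$ groups are processed in total. The vector $v$ stays constant on each retired set $I'$, so $u^\top v=0$ throughout. Each group decreases $\|v\|^2+\|u\|^2$ by an amount in $[0,\Delta^2]$. Hence, at all times,
\begin{equation}
 1-JL\Delta^2\le\|v\|^2+\|u\|^2\le1.
 \label{eq:energy}
\end{equation}
A group with $a<\Delta$ changes $F$ by at most $\Delta$. A group with $a\ge\Delta$ amounts to one application of Lemma~\ref{lem:support}, followed by a displacement of length at most $\sqrt2\,\tau\le\Delta$ that lowers the height to $\tau$. The total change in $F$ is at most
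\[
 JL\bigl(C\sqrt\zeta\,\log n+2JL\Delta^2+\Delta\bigr)\le C\beta.
\]

\emph{Convergence of $v$.}
Consider $\min_c\sum_{i\ \mathrm{active}}(v_i-c)^2$. Retiring indices does not increase this quantity. Oppositely ordered sequences have nonpositive covariance, so averaging the pairs at least halves it. After $L$ rounds it is at most $\beta^2$, with a minimizer satisfying $|c|\le2\beta\tau$.

By \eqref{eq:energy}, at most $\tau^{-2}+L\le2\tau^{-2}$ indices have been retired, and $|v_i-c|\le4\beta\tau$ on each of them. Thus $\sum_{i\in\Lambda}(v_i-c)^2\le C\beta^2$. No round changes $\Theta v$, so $\|v-\Theta x\|\le C\beta$. Together with \eqref{eq:energy} and the bound on the change in $F$, this proves both assertions.
\end{proof}

\subsection{The lower bound}

\begin{theorem}[Few products force low resolution]
\label{thm:lower}
There is an absolute constant $C_0$ such that every invariant model satisfies
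\[
 s_f(\varepsilon)\le\frac{1+Q_f(\eta)}{\eta},
 \qquad\eta:=\Bigl(\frac{\varepsilon}{\log n}\Bigr)^{C_0},
 \qquad0<\varepsilon\le\tfrac12.
\]
\end{theorem}

\begin{proof}
Use the parameters \eqref{eq:parameters}, and let $x,y\in\Sph$ satisfy $\sigma_0(x-y)\le\beta^2\tau$. Put
\[
 \Lambda:=\{i:\max(|x_i|,|y_i|)\le\beta\tau\},
 \qquad n_0:=n-|\Lambda|\le2(\beta\tau)^{-2}.
\]
If $|\Lambda|\le n_0$, then $\|x-y\|\le\sqrt{2n_0}\,\beta^2\tau\le2\beta$, and so $|F(x)-F(y)|\le2\beta$.

Otherwise $|\Lambda|\ge\max\{n_0,n/2\}$. The part of $x-y$ outside $\Lambda$ has norm at most $\sqrt2\,\beta$, and
\[
 |\Lambda|^{-1/2}\Bigl|\sum_{i\in\Lambda}(x_i-y_i)\Bigr|
 \le|\Lambda|^{-1/2}(\sqrt n+n_0)\beta^2\tau\le3\beta.
\]
Hence $\|\Theta x-\Theta y\|\le5\beta$. Lemma~\ref{lem:normal} supplies balanced vectors $u_x,u_y$ of the same height, with $\bigl|\|u_x\|^2-\|u_y\|^2\bigr|\le C\beta$. A permutation of $\Lambda$ fixes $\Theta y$, so we may permute $u_y$ until the two balanced vectors agree on the smaller support. Then $\|u_x-u_y\|^2\le C\beta$, and consequently
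\[
 |F(x)-F(y)|\le C\sqrt\beta.
\]

Choose $\beta$ to be a small absolute multiple of $\varepsilon^2$. Both cases then give $s_f(\varepsilon)\le\lceil\beta^{-4}\tau^{-2}\rceil$. By \eqref{eq:N1} and \eqref{eq:parameters},
\[
 \vartheta\ge(\varepsilon/\log n)^C,
 \qquad
 \lceil\beta^{-4}\tau^{-2}\rceil\le(\varepsilon^{-1}\log n)^C\bigl(1+Q_f(\vartheta)\bigr).
\]
Monotonicity of $Q_f$ completes the proof.
\end{proof}

\section{Classification and Progressive Certification}
\label{sec:classification}

\subsection{Main results}

\begin{theorem}[Matrix-vector complexity of invariant models]
\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $n\ge3$, $0<\varepsilon\le1/2$ and $\eta:=(\varepsilon/\log n)^{C_0}$. Let $f$ be any permutation-invariant penalty or constraint.
\begin{enumerate}
\item For $0<p<1/2$, at most
\[
 C\,s_f(\varepsilon^2/4)\,\varepsilon^{-8}\log^3\frac{n}{\varepsilon p}
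\]
products suffice to compute $x\in\Sph$ and $\ell\in\R$ such that, whenever $\|A\|,\|b\|\le1/\varepsilon$, with probability at least $1-p$,
\[
 \ell\le v^\star\le q(x)+f(x)\le\ell+\varepsilon.
\]
In particular, $Q_f(\varepsilon)\le s_f(\eta)/\eta$.

\item Every adaptive randomized algorithm that estimates $v^\star$ to within $\eta$ with probability at least $2/3$, for all $\|A\|,\|b\|\le1/\eta$, needs at least $\eta\,s_f(\varepsilon)-1$ products.
\end{enumerate}
\end{theorem}

\begin{proof}
Item~2 is Theorem~\ref{thm:lower}, which remains true when $C_0$ is increased. For item~1, let $s:=s_f(\varepsilon^2/4)$ and $\sigma:=\sqrt s\,\sigma_0$. Since $\sigma_0(g)$ is the largest modulus of $n+1$ standard normal variables, $w\le Cs\log n$. Apply Theorem~\ref{thm:upper} with $M=1/\varepsilon$ and tolerance $\varepsilon/2$.

For a penalty, take $h=f$. For a constraint, take $h=2MF$. In the latter case $q$ is $2M$-Lipschitz on the unit ball, so moving to a nearest point of $K$ does not increase $q+h$. Thus $\min_\Sph(q+h)=v^\star$, and we return a point of $K$ nearest to the output.
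\end{proof}

\begin{corollary}[Models with progressive certificates]
\label{cor:progressive}
Let $f_n$ be an invariant model in dimension $n$, and let $k_n\ge1$. The following are equivalent, where the implied exponents are independent of $n$ and of $\varepsilon\in(0,1/2]$.
\begin{enumerate}
\item $Q_{f_n}(\varepsilon)\le k_n(\varepsilon^{-1}\log n)^{O(1)}$.
\item $s_{f_n}(\varepsilon)\le k_n(\varepsilon^{-1}\log n)^{O(1)}$.
\item For data of norm at most $1/\varepsilon$, Algorithm~\ref{alg:main} yields a certified $\varepsilon$-optimal point, with probability at least $2/3$, from $k_n(\varepsilon^{-1}\log n)^{O(1)}$ products.
\end{enumerate}
\end{corollary}

\begin{proof}
The two items of Theorem~\ref{thm:main} give $2\Rightarrow3$ and $1\Rightarrow2$. The implication $3\Rightarrow1$ is immediate.
\end{proof}

The case $k_n=1$ identifies the invariant models that, like the TRS, can be certified to every accuracy at a cost polylogarithmic in the dimension.

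\subsection{Examples}

Say that a sequence of models has \emph{order} $k_n$ if it satisfies the conditions of Corollary~\ref{cor:progressive} and, for some $\eta_n\ge(\log n)^{-O(1)}$, also satisfies $1+Q_{f_n}(\eta_n)\ge\eta_nk_n$ for large $n$.

\begin{corollary}
\label{cor:examples}
\leavevmode
\begin{enumerate}
\item For fixed $p>2$, the penalties $\pm\|x\|_p$ have order $1$.
\item For fixed $1\le p<2$, the penalties $\pm n^{1/2-1/p}\|x\|_p$ have order $n$.
\item The constraint that $x$ have at most $r$ nonzero entries, where $2\le r\le n/2$, has order $r$.
\item Let $\phi:\R\to\R$ be a fixed continuous function for which $f_n(x)=n^{-1}\sum_i\phi(\sqrt n\,x_i)$ is $1$-Lipschitz on $\Sph$ for all $n$. The order is $1$ if $\phi$ is a polynomial of degree at most two, and is $n$ otherwise.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to bound the resolution from above, and from below at one fixed accuracy. The upper bound $\lceil n/\varepsilon^2\rceil$ always holds.

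For item~1, use $\|x-y\|_p\le2\|x-y\|_\infty^{1-2/p}$ on $\Sph$. For item~2, balanced unit vectors on about $n$ and about $n/2$ coordinates are at $\sigma_0$-distance $O(n^{-1/2})$. Their penalties differ by $1-2^{1/2-1/p}+o(1)$.

For item~3, $F(x)^2=2-2\|x\|_{(r)}$ on $\Sph$, where $\|x\|_{(r)}$ is the Euclidean norm of the $r$ entries of largest modulus. Hence $s_f(\varepsilon)\le\lceil4r/\varepsilon^4\rceil$. Balanced unit vectors on $2\lfloor r/2\rfloor$ and on $2r$ coordinates are at $\sigma_0$-distance $O(r^{-1/2})$. Their values of $F$ are $0$ and $(2-\sqrt2)^{1/2}$.

For item~4, a quadratic $\phi$ makes $f_n$ an affine function of $\one^\top x/\sqrt n$ on $\Sph$, so $s_{f_n}(\varepsilon)\le\lceil\varepsilon^{-2}\rceil$. Otherwise some third divided difference of $\phi$ is nonzero. This gives a signed measure on four points that annihilates $1$, $x$ and $x^2$ but not $\phi$. Add a small multiple of it to a finitely supported law that has second moment one and charges those four points. We obtain two laws with equal first and second moments and different integrals of $\phi$. Rounding their weights to multiples of $1/n$ and normalizing gives two unit vectors at $\sigma_0$-distance $O(n^{-1/2})$. Their penalties differ by a nonzero constant plus $o(1)$.
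\end{proof}

\begin{remark}
Invariance cannot be dropped from Theorem~\ref{thm:lower}. The penalty $\frac12\sum_{i\le n/2}x_i^2$ has resolution of order $n$ at small fixed accuracy, but it can be absorbed into $A$.
\end{remark}

\section{Discussion and Conclusions}

For permutation-invariant models on the sphere, the information needed for a global certificate is governed by the resolution of the model, regardless of convexity. Spectral certification extends beyond the TRS once the Krylov block size is matched to that resolution. Up to the polynomial losses in \eqref{eq:intro}, no other use of matrix-vector products does better on any such model.

The results have three limitations. First, they count only products. Step~3 of Algorithm~\ref{alg:main} is a global optimization problem with known data, and we give no polynomial bound on its running time. Second, the exponent $C_0$ is large, so the classification is an asymptotic statement about the dependence on the model and the dimension. It does not give the sharp dependence on $\varepsilon$. Third, the lower bound is proved on the sphere, for a penalty or a constraint taken separately. Theorem~\ref{thm:upper} applies to the ball through a slack coordinate, and to models without symmetry, but matching lower bounds in those settings are not established here.

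\appendix

\section{Proof of the Hidden Direction Theorem}
\label{app:hidden}

Fix the internal randomness of the test. By orthogonalizing its queries and adding queries if necessary, we may assume that it makes exactly $k$ orthonormal queries, where $1\le k\le\vartheta^{26}N$. Let $\alpha=\alpha(GG^\top)\in\{0,1\}$ indicate acceptance. We prove
\begin{equation}
 \Pr\nolimits_{\rm planted}(\alpha=1)\ge\Pr\nolimits_{\rm null}(\alpha=1)-\tfrac1{100}.
 \label{eq:goal}
\end{equation}
Applying this also to $1-\alpha$ gives the theorem. All expectations below are under the null law.

\subsection{The Hermite expansion and its low degrees}

Let $\mathrm{He}_j$ be the monic Hermite polynomials for $\gamma$. Write $d\nu/d\gamma=\sum_ja_j\mathrm{He}_j/\sqrt{j!}$. Mildness gives
\begin{equation}
 a_0=1,\qquad a_1=a_2=a_3=0,\qquad\sum_{j\ge4}a_j^2\le\tfrac14.
 \label{eq:coeff}
\end{equation}
Let $\Phi_d$ be the degree-$d$ Hermite component of the density of $\nu^{\otimes N}$, and let $\|\Phi_d\|$ be its norm in $L^2(\gamma^{\otimes N})$. By Mehler's formula, the planted column has density $\Phi=\sum_dt^d\Phi_d$ with respect to $\gamma^{\otimes N}$, and the series converges in $L^2$.

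For $0\le\lambda\le1$, \eqref{eq:coeff} gives $\sum_d\lambda^d\|\Phi_d\|^2\le(1+\lambda^4/4)^N$. Choosing $\lambda^4=d/N$ yields
\begin{equation}
 \|\Phi_d\|\le(eN/d)^{d/8}\qquad(1\le d\le N).
 \label{eq:Phi}
\end{equation}

Let $c$ be uniform on the unit sphere of $\R^D$ and independent of $G$. By rotation invariance on the right, $(GG^\top,Gc)$ has the same law as $(GG^\top,Ge_1)$. Hence
\begin{equation}
 \Pr\nolimits_{\rm planted}(\alpha=1)=\E[\alpha\,\Phi(Gc)].
 \label{eq:change}
\end{equation}
For fixed unit vectors $c,c'$ we have $\E[\Phi_d(Gc)\Phi_d(Gc')]=(c^\top c')^d\|\Phi_d\|^2$. For independent uniform $c,c'$ we have $0\le\E(c^\top c')^d\le(d/D)^{d/2}$. Since $\alpha$ does not depend on $c$, we may average over $c$ and then apply Cauchy--Schwarz in $G$. This gives
\begin{equation}
 |\E[\alpha\,\Phi_d(Gc)]|\le(d/D)^{d/4}\|\Phi_d\|
 \le\Bigl(\frac{ed}{\vartheta^2N}\Bigr)^{d/8}\qquad(1\le d\le N).
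 \label{eq:low}
\end{equation}

\subsection{Conditioning on the products}

For each query $v$, reveal first $G^\top v$ and then $G(G^\top v)$. Let $\mathcal T$ be the resulting transcript, which determines $\alpha$. Let $U$ be the span of the queries and $W:=G^\top U$. Almost surely, both have dimension $k$.

Each revelation is a linear observation of $G$ chosen from the earlier ones. It exposes one further row or column of $G$ in suitable orthonormal bases. By induction, given $\mathcal T$, the matrices $P_UG$ and $GP_W$ are known, and $P_{U^\perp}GP_{W^\perp}$ is standard Gaussian on $U^\perp\otimes W^\perp$. Also $P_UGP_{W^\perp}=0$. Thus, given $(\mathcal T,c)$,
\begin{equation}
 Gc\sim\mathcal N\bigl(y,(1-\rho^2)P_{U^\perp}\bigr),
 \qquad y:=GP_Wc,\qquad\rho:=\|P_Wc\|.
 \label{eq:posterior}
\end{equation}
Multiplying $\rho^2$ by an independent $\chi^2_D$ variable gives a $\chi^2_k$ variable. Jensen's inequality therefore yields
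\begin{equation}
 \E\,e^{\lambda D\rho^2/2}\le(1-\lambda)^{-k/2}\qquad(0\le\lambda<1).
 \label{eq:rho}
\end{equation}

Put $\kappa:=\vartheta/8$ and $j_0:=\lceil\vartheta^7N\rceil$. Let $\Omega$ be the event that
\begin{enumerate}
\item[(i)] $\rho^2\le\vartheta^{22}$;
\item[(ii)] $\|GP_W\|\le3\sqrt N$;
\item[(iii)] every submatrix of $GP_W$ formed by $j_0$ rows has norm at most $(1+\kappa)\sqrt D$.
\end{enumerate}
This event is determined by $(\mathcal T,c)$. For (i), use \eqref{eq:rho} with $\lambda=1/2$. For (ii) and (iii), apply (F3) to $G$ and its row submatrices, noting that $\sqrt{j_0}\le\kappa\sqrt D/2$. We obtain
\begin{equation}
 \Pr(\Omega^c)\le2^{k/2}e^{-\vartheta^{22}D/4}+e^{-N/2}+\binom N{j_0}e^{-\kappa^2D/8}
 \le e^{-\vartheta^{23}N/5}.
 \label{eq:bad}
\end{equation}

\subsection{The high degrees}

Define $\psi(z):=\sum_ja_jz^j/\sqrt{j!}$ for $z\in\mathbb C$. By \eqref{eq:coeff} and Cauchy--Schwarz,
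\[
 |\psi(z)-1|^2\le\frac14\sum_{j\ge4}\frac{|z|^{2j}}{j!}
 \le\sum_{j\ge1}(1-2^{1-j})\frac{|z|^{2j}}{j!}
 =\bigl(e^{|z|^2/2}-1\bigr)^2.
\]
For $|z|\le1$, the first inequality also gives $|\psi(z)-1|\le|z|^4$. Hence
\begin{equation}
 |\psi(z)|\le e^{\omega(|z|)},\qquad\omega(s):=\min\{s^2/2,\,s^4\}.
 \label{eq:psi}
\end{equation}
The function $\omega$ is nondecreasing on $[0,\infty)$. Considering the cases $s'\le\kappa s$ and $s'>\kappa s$ separately shows that
\begin{equation}
 \omega(s+s')\le\tfrac12(1+\kappa)^2s^2+(2/\kappa)^4\omega(s')\qquad(s,s'\ge0).
 \label{eq:omega}
\end{equation}

With fresh independent standard Gaussian vectors $g,g'\in\R^N$, define the complex vector
\[
 Z:=y+\mathrm i\sqrt{1-\rho^2}\,P_Ug+\mathrm i\rho\,g'.
\]
By \eqref{eq:posterior}, for every $v\in\R^N$ and given $(\mathcal T,c)$, the variables $\exp(v^\top Gc-\|v\|^2/2)$ and $\exp(v^\top Z)$ have the same conditional expectation, namely
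\[
 \exp\Bigl(v^\top y-\tfrac12v^\top\bigl(\rho^2I+(1-\rho^2)P_U\bigr)v\Bigr).
\]
Comparing Taylor coefficients in $v$ shows that the conditional Hermite moments of $Gc$ equal the ordinary conditional moments of $Z$. Consequently,
\[
 \E[\Phi_d(Gc)\mid\mathcal T,c]=\E[\Psi_d(Z)\mid\mathcal T,c],
\]
where $\Psi_d(Z)$ is the coefficient of $z^d$ in $\prod_i\psi(zZ_i)$. Cauchy's estimate on the circle $|z|=t_1:=1-\vartheta/2$, together with \eqref{eq:psi}, gives
\begin{equation}
 |\E[\alpha\,\one_\Omega\Phi_d(Gc)]|
 \le t_1^{-d}\,\E\Bigl[\one_\Omega\exp\sum_i\omega(t_1|Z_i|)\Bigr].
 \label{eq:cauchy}
\end{equation}

We bound the last expectation. Write $y=y'+y''$, where $y'$ keeps the $j_0$ entries of largest modulus. Split $Z=Z'+Z''$ with
\[
 Z':=y'+\mathrm i\sqrt{1-\rho^2}\,P_Ug,\qquad Z'':=y''+\mathrm i\rho\,g'.
\]
On $\Omega$, condition (iii) gives
\[
 \|Z'\|^2\le(1+\kappa)^2D\rho^2+\|P_Ug\|^2.
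\]
Conditions (i) and (ii) give $|y_i''|^2\le9N\rho^2/j_0\le9\vartheta^{15}$. Hence
\[
 |Z_i''|\le X_i:=3\vartheta^{15/2}\bigl(1+(g_i')^2\bigr)^{1/2}.
\]
Set $\lambda:=(1+\kappa)^4t_1^2\le e^{-\vartheta/2}\le1-\vartheta/4$. By \eqref{eq:omega}, on $\Omega$,
\[
 \sum_i\omega(t_1|Z_i|)
 \le\frac\lambda2D\rho^2+\frac\lambda2\|P_Ug\|^2+(16/\vartheta)^4\sum_i\omega(X_i).
\]

Given $\mathcal T$, the three terms on the right are independent, and their laws do not depend on $\mathcal T$. By \eqref{eq:rho} and the $\chi^2_k$ moment generating function, the exponential of each of the first two has expectation at most $(4/\vartheta)^{k/2}$. For the third, the inequality $e^s\le1+se^s$ and the two bounds in the definition of $\omega$ give
\[
 \E\,e^{(16/\vartheta)^4\omega(X_i)}
 \le1+(16/\vartheta)^4\,\E\bigl[X_i^4\,e^{(16/\vartheta)^4X_i^2/2}\bigr]
 \le1+C\vartheta^{26}.
\]
The $X_i$ are independent. Since $k\le\vartheta^{26}N$, inequality \eqref{eq:cauchy} becomes
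\begin{equation}
 |\E[\alpha\,\one_\Omega\Phi_d(Gc)]|
 \le t_1^{-d}(4/\vartheta)^ke^{C\vartheta^{26}N}
 \le t_1^{-d}e^{\vartheta^{25}N/4}.
 \label{eq:high}
\end{equation}

\subsection{Summation}

Because $\Phi\ge0$, identity \eqref{eq:change} gives
\[
 \Pr\nolimits_{\rm planted}(\alpha=1)\ge\sum_{d\ge0}t^d\,\E[\alpha\,\one_\Omega\Phi_d(Gc)].
\]
The term $d=0$ is at least $\Pr_{\rm null}(\alpha=1)-\Pr(\Omega^c)$. Let $d_0:=\vartheta^{24}N$, and recall that $N\ge\vartheta^{-26}$.

For $1\le d\le d_0$, \eqref{eq:Phi} gives $\|\Phi_d\|\le(e\vartheta^{-24})^{d_0/8}\le e^{\vartheta^{23}N/20}$. By \eqref{eq:bad} and Cauchy--Schwarz, removing the indicator of $\Omega$ changes the $d$th expectation by at most $e^{-\vartheta^{23}N/20}$. By \eqref{eq:low}, these degrees therefore contribute at most
\[
 \sum_{d\ge1}(e\vartheta^{22})^{d/8}+\vartheta^{-1}e^{-\vartheta^{-3}/20}
\]
in absolute value. Since $t/t_1\le1-\vartheta/2$, inequality \eqref{eq:high} shows that the degrees $d>d_0$ contribute at most
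\[
 \frac2\vartheta\exp\Bigl(\frac{\vartheta^{25}N}4-\frac{\vartheta d_0}2\Bigr)
 \le\frac2\vartheta\,e^{-1/(4\vartheta)}.
\]
These two bounds and $\Pr(\Omega^c)$ tend to zero with $\vartheta$, uniformly in $N$, $k$, $\nu$ and the test. This proves \eqref{eq:goal}, and hence Theorem~\ref{thm:hidden}. \qed

\end{document}
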